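# How Label-Optimal Is the Perceptron? A Sharp Threshold in Memory and Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perceptron-based active learning of halfspaces is known to be label-optimal up to logarithmic factors. We ask how many labels it really wastes, and what a learner needs in order to do better. Consider homogeneous halfspaces under the uniform distribution on the sphere in $\mathbb R^d$, with $\eta$-bounded noise, and a streaming learner with $S$ bits of memory and $N$ unlabeled examples. If $S+d\ln N=o(d^2)$, we show that
$$(1+o(1))\,\frac{\pi}{(1-2\eta)^2}\,d\ln\frac1\epsilon$$
labels are necessary for error $\epsilon\to0$, and that an efficient Perceptron needs no more. If $S+d\ln N=\omega(d^2)$, the constant drops to the inverse Shannon capacity of the label channel. The Perceptron therefore loses a factor between $\pi/2$ and $\pi\ln2$, and recovering any part of it takes either quadratic memory or an exponentially long stream.

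## 1 Introduction

We consider active learning of a homogeneous halfspace from a stream. Unlabeled examples arrive one at a time, uniformly distributed on the unit sphere, and the learner decides on arrival whether to pay for a noisy label.

Building on Dasgupta, Kalai and Monteleoni [10], Yan and Zhang [23] showed that a modified Perceptron learns to error $\epsilon$ from $\tilde O\big(\frac{d}{(1-2\eta)^2}\ln\frac1\epsilon\big)$ labels when each label is flipped with probability at most $\eta$. They also proved a nearly matching lower bound by counting the information that a label carries.

These two bounds describe very different learners. The lower bound allows the learner to remember everything, whereas the Perceptron folds each label into one weight vector and throws the example away. A label is a single bit, but it means nothing without the $d$-dimensional example it belongs to. An active learner has two ways to keep that meaning: it can store the example, or it can wait for an example that is easy to describe.

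This leads to the following question: *how much of a label can be retained by a learner that can afford neither, and does the Perceptron retain that much?* We answer it exactly. The amount is $(1-2\eta)^2/\pi$ nats, and a Perceptron attains it.

### 1.1 Our Results

Write $\zeta=1-2\eta$, and let $C(\eta)=\ln2+\eta\ln\eta+(1-\eta)\ln(1-\eta)$ be the capacity of the binary symmetric channel.

**Theorem 1 (Informal).** *Every learner with $o(d^2)$ bits of memory and $e^{o(d)}$ unlabeled examples needs $(\pi-o(1))\frac d{\zeta^2}\ln\frac1\epsilon$ labels, whatever its running time and query rule.*

**Theorems 2 and 3 (Informal).** *A Perceptron with nearly linear memory and $O(d/\epsilon)$ unlabeled examples comes within any fixed factor greater than $1$ of this bound under $\eta$-bounded noise. With $\zeta=1$, it also tolerates adversarial noise of rate $\Omega(\epsilon)$.*

**Theorem 4 (Informal).** *With either $O(d^2)$ bits or $e^{O(d)}$ unlabeled examples, one can come within any fixed factor greater than $1$ of $\frac{d}{C(\eta)}\ln\frac1\epsilon$ labels. No learner does better.*

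Thus both restrictions in Theorem 1 are tight, without logarithmic slack. The ratio $\pi C(\eta)/\zeta^2$ between the two label complexities is $\pi\ln2\approx2.18$ without noise, and decreases to $\pi/2$ as $\eta\to\frac12$.

**Table 1.** Label complexity under $\eta$-bounded noise, divided by $d\ln\frac1\epsilon$, for fixed $\eta$ and constant confidence.

| Source | Resources | Upper bound | Lower bound |
|---|---|---|---|
| [23] | unrestricted | $O\big((\ln d+\ln\ln\frac1\epsilon)/\zeta^2\big)$, efficient | $\Omega(1/\zeta^2)$ |
| This work | $S+d\ln N=o(d^2)$ | $\pi/\zeta^2+o(1)$, efficient | $\pi/\zeta^2-o(1)$ |
| This work | $S+d\ln N=\omega(d^2)$ | $1/C(\eta)+o(1)$ | $1/C(\eta)-o(1)$ |

## 2 Related Work

**Efficient Active Learning of Halfspaces.** Margin-based methods [1, 2] and later Perceptron-type methods [21, 24] handle more general distributions than we do. Their label bounds are tight at best up to unspecified constants, and so do not separate learners by memory. Hopkins et al. [12] study active learning with bounded memory, and give algorithms that use enriched queries.

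**Statistical Physics.** Kinzel and Ruján [14] proposed querying orthogonally to the current weight vector. Kinouchi and Caticha [13] optimized the step size and obtained exponential decay of the error in the large-dimension limit; see [4] for on-line learning with noise. Our algorithm is a finite-dimensional, noise-robust version of their rule, and the constant $\pi$ arises from the same optimization. That optimization ranges only over single-vector update rules. Theorem 1 ranges over all algorithms with subquadratic memory.

**Memory Lower Bounds.** Following Raz [18], Sharan, Sidford and Valiant [20] proved an $\Omega(d\log\log\frac1\epsilon)$ sample bound for Gaussian linear regression with subquadratic memory. Recent preprints [15, 16] improve this to $\Omega(d\log\frac1\epsilon)$, and posterior replicas, which we also use, appear in [16]. Dagan, Kur and Shamir [9] treat linear prediction on worst-case streams. These results concern passive learners and do not identify a leading constant. Our learner chooses its examples, and may distort the law of each one by a factor of $e^{o(d)}$.

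**Coding with Feedback.** Noisy bisection attains capacity in one dimension [3, 5]. Halfspace learning is related to feedback coding in [6], to message passing on a pool in [8], and to bisection with synthesized queries in [7]. The proof of Theorem 4 combines noisy bisection with the ideas of recursing on a short list [3] and of setting aside heavy balls for a final tournament [17].

## 3 Definitions and Settings

Let $\sigma$ be the uniform distribution on $\mathbb S^{d-1}$, with $d\ge3$, and let $u\in\mathbb S^{d-1}$ be the target. The oracle returns a label drawn from a fixed conditional distribution given the example.

**Definition 1 (Noise).** The noise is *$\eta$-bounded* if $\mathbb P[Y\ne\operatorname{sign}(u\cdot x)\mid X=x]\le\eta<\frac12$ for all $x$. It is *$\eta$-random* if this probability always equals $\eta$. It is *$\nu$-adversarial* if $\mathbb P[Y\neq\operatorname{sign}(u\cdot X)]\le\nu$.

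**Definition 2 (Learner).** An *$(S,N)$-learner* reads $N$ independent examples from $\sigma$, keeping a state of $S$ bits between examples. On reading an example, it may query its label once, and then it updates its state. Its output $w$ is determined by its final state. All these decisions may be arbitrary measurable functions, and may also depend on the position in the stream and on a free, read-only random string.

The learner *succeeds* if $\mathbb P[\operatorname{sign}(w\cdot X)\ne\operatorname{sign}(u\cdot X)]\le\epsilon$, that is, if the angle $\theta(w,u)$ is at most $\pi\epsilon$. We assume $\epsilon\le\frac14$ and put
$$\ell=\ln\frac1{\sin\pi\epsilon}=\ln\frac1\epsilon-O(1).$$

Let $B(c,\rho)$ denote a closed Euclidean ball. Since surface area is monotone on convex bodies,
$$\sigma(B(c,\rho))\le\rho^{d-1}.\tag{1}$$
The targets for which a given output succeeds lie in a ball of radius $e^{-\ell}$.

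Information is measured in nats. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

## 4 Main Algorithm

The algorithm maintains an unnormalized vector $w_t$ whose distance to $u$ is meant to follow a fixed schedule $s_t$. Unlike the algorithm of [23], it has no epochs, needs no acute initialization, and updates on every label.

> **Algorithm 1: Scheduled-Perceptron**
>
> **Input:** $\zeta$, target error $\epsilon$, slack $\gamma\in(0,\frac1{10}]$.
>
> 1. Put $\kappa=\frac{\zeta}{1+10\gamma}\sqrt{\frac2{\pi d}}$ and $s_t^2=(1-\gamma)(1-\kappa^2)^t$. Let $T$ be the first $t$ with $(1+4\gamma)s_t^2\le\sin^2\pi\epsilon$.
> 2. Draw $w_0$ uniformly from the sphere of radius $\sqrt\gamma$.
> 3. For $t=0,\dots,T-1$:
>    - Wait for an example $x_t$ in the band $R_t=\{x:|x\cdot w_t|\le\gamma\kappa s_t\|w_t\|\}$, and query its label $y_t$.
>    - Let $x_t^\perp$ be the projection of $x_t$ onto $w_t^\perp$, scaled to unit length.
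>    - Set $w_{t+1}=w_t+\kappa s_t\,y_t\,x_t^\perp$.
> 4. Return $w_T$.

The updates are orthogonal to $w_t$, so $\|w_t\|^2=1-s_t^2$. To make the memory finite, we round the direction of each iterate to that of an integer vector. The rounding preserves its length and moves it by at most $\gamma\kappa^2\epsilon^2$. This takes $O\big(d\ln\frac d{\gamma\zeta\epsilon}\big)$ bits.

## 5 Performance Guarantees

We state the lower bound first, and then the upper bounds in the two noise models. The proofs are in the appendices.

### 5.1 A Lower Bound under Limited Memory

**Theorem 1.** *Fix $\eta\in[0,\frac12)$ and $\gamma\in(0,1)$. Let $d\to\infty$, with $S+d\ln N=o(d^2)$ and any $\epsilon=\epsilon(d)\le\frac14$. Let $u\sim\sigma$, and let the noise be $\eta$-random. Then every $(S,N)$-learner that makes at most $(1-\gamma)\pi d\ell/\zeta^2$ queries succeeds with probability $o(1)$.*

A bound for each individual label would be false. When the posterior is essentially one-dimensional, a small memory can run binary search at full capacity. We exclude such posteriors as follows.

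**Definition 3.** A distribution $\mu$ is *$k$-spread in $B(w,R)$* if $\mu(B(w,R))=1$ and $\mu(B(c,\rho))\le(\rho/R)^k$ for all $c$ and $\rho$.

**Lemma 1.** *Under the resource and noise assumptions of Theorem 1, there are $k=o(d)$ and $n=o(k)$, with $n\to\infty$, such that the following holds. Draw $u$ from a distribution on the sphere that is $k$-spread in some ball, and start the learner from a fixed state and position. Then its state and position $M_n$ after $n$ further queries satisfy*
$$I(u;M_n)\le\big(\zeta^2/\pi+o(1)\big)\,n,$$
*uniformly over the distribution, the learner and the starting point.*

The theorem follows because any posterior can be made $k$-spread by revealing a little about $u$. In total, this costs only an $O(k/d)$ fraction of the information acquired.

The lemma has two ingredients. First, we write each selected example as a fresh Gaussian plus a displacement chosen by the learner, and show that the displacements reveal almost nothing about $u$. Second, we draw many independent copies of $u$ from the posterior given all the data. The memory is equally informative about each copy, so its size gets divided by their number. What remains is the amount by which a label shifts the *mean* of $u\cdot x$, which is the quantity that the Perceptron records.

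### 5.2 Bounded Noise

**Theorem 2.** *Suppose the noise is $\eta$-bounded. With probability $1-O\big(1/d+Te^{-\Omega(\gamma^2d)}\big)$, Algorithm 1 satisfies the following, with absolute implied constants.*

1. *Its output has $\theta(w_T,u)\le\pi\epsilon$.*
2. *It queries $T\le(1+O(\gamma))\,\pi d\ell/\zeta^2+1$ labels.*
3. *It reads $O\big(d/(\gamma\zeta^3\epsilon)\big)$ unlabeled examples.*
4. *It performs $O\big(d^2/(\gamma\zeta^3\epsilon)\big)$ arithmetic operations.*

### 5.3 Adversarial Noise

**Theorem 3.** *There is an absolute constant $c_0>0$ such that Theorem 2 also holds, with $\zeta=1$, under $\nu$-adversarial noise with $\nu\le c_0\gamma^3\epsilon$.*

Theorem 1 with $\eta=0$ shows that the constant $\pi$ is optimal here too.

## 6 Implications of More Memory or More Examples

**Theorem 4.** *Fix $\eta\in[0,\frac12)$ and $\gamma\in(0,1)$. There is a constant $A$ such that the following hold as $d\to\infty$, for $e^{-d}\le\epsilon\le\frac14$.*

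1. *Under $\eta$-bounded noise, an $(Ad^2,\,Ad/\epsilon)$-learner succeeds with probability $1-o(1)$ using at most $(1+\gamma)d\ell/C(\eta)+Ad$ labels.*
2. *So does an $(Ad\ln\frac d\epsilon,\,e^{Ad})$-learner.*
3. *For $u\sim\sigma$ and $\eta$-random noise, every learner with at most $(1-\gamma)d\ell/C(\eta)$ queries succeeds with probability $o(1)$.*

Item 3 is the classical strong converse. The learners in items 1 and 2 do not run in polynomial time. Combining Theorems 1, 2 and 4 gives the threshold.

**Corollary 1.** *Fix $\eta\in[0,\frac12)$ and $\delta\in(0,1)$. Let $d\to\infty$ and $\epsilon\to0$, with $\ln\frac1\epsilon=o(d)$, $S=\omega(d\ln\frac d\epsilon)$ and $N=\omega(d/\epsilon)$. Let $\Lambda$ be the least number of labels with which an $(S,N)$-learner succeeds with probability $1-\delta$ for every target and every $\eta$-bounded oracle. Then*
$$\frac{\Lambda}{d\ln(1/\epsilon)}\longrightarrow\begin{cases}\pi/(1-2\eta)^2&\text{if }S+d\ln N=o(d^2),\\[2pt]1/C(\eta)&\text{if }S+d\ln N=\omega(d^2).\end{cases}$$

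We leave open the value of the constant in the window $S+d\ln N=\Theta(d^2)$.

## Appendix A: Proofs of Theorems 2 and 3

Our progress measure is $Y_t=(1-w_t\cdot u)/s_t^2-1$. Let $\theta_t=\theta(w_t,u)$. From $\|w_t\|^2=1-s_t^2\ge\gamma$ we get
$$\|u-w_t\|^2=s_t^2(1+2Y_t),\qquad\sin^2\theta_t=s_t^2(1+2Y_t)-\frac{s_t^4Y_t^2}{1-s_t^2}.\tag{2}$$
Hence $Y_t\le2\gamma$ implies $\sin\theta_t\le2s_t$, and $0\le Y_t\le2\gamma$ implies $\sin\theta_t\ge s_t$. Note also that $s_t\ge\epsilon$ for $t\le T$, and that $\sigma(R_t)=\Omega(\gamma\zeta s_t)$.

**Lemma 2 (Progress).** *Let $A_t=u\cdot x_t^\perp$. Under the hypotheses of either theorem, if $0\le Y_t\le2\gamma$, then $\mathbb E[y_tA_t\mid\text{past}]\ge(1+7\gamma)\kappa s_t$.*

*Proof.* The vector $x_t^\perp$ is uniform on the unit sphere of $w_t^\perp$ and independent of $\xi=x_t\cdot w_t/\|w_t\|$. So $A_t$ is symmetric, with
$$\mathbb E|A_t|\ge\sin\theta_t\sqrt{\tfrac{2}{\pi d}},\qquad\mathbb EA_t^2=\frac{\sin^2\theta_t}{d-1}.$$
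Put $Z=u\cdot x_t/\sqrt{1-\xi^2}$. Then $Z-A_t$ is a function of $\xi$ of absolute value at most $2\gamma\kappa s_t$. By symmetry, $\mathbb E|Z|\ge\mathbb E|A_t|$. Under bounded noise, therefore,
$$\mathbb E[y_tA_t]\ge\zeta\,\mathbb E|Z|-2\gamma\kappa s_t\ge(1+8\gamma)\kappa s_t.$$
Under adversarial noise, apply this bound to the clean label. By Cauchy–Schwarz, the flips subtract at most $2\sqrt{\mathbb EA_t^2\cdot\nu/\sigma(R_t)}$, which is at most $\gamma\kappa s_t$ for small $c_0$. ∎

*Proof of Theorems 2 and 3.* Up to a rounding error of at most $\gamma\kappa^2$,
$$Y_{t+1}-Y_t=\frac\kappa{1-\kappa^2}\Big(\kappa(1+Y_t)-\frac{y_tA_t}{s_t}\Big).$$
If $Y_t\le2\gamma$, the increment has conditional subgaussian norm $O(\kappa/\sqrt d)$. If also $Y_t\ge0$, Lemma 2 bounds its conditional mean, including rounding, by $-4\gamma\kappa^2$.

Take $\lambda=c\gamma d$ for a small absolute constant $c$. Then $\mathbb E[e^{\lambda Y_{t+1}}\mid\text{past}]$ is at most $e^{\lambda Y_t}$ when $0\le Y_t\le2\gamma$, and at most $2$ when $Y_t<0$. So $e^{\lambda Y_t}-2t$, stopped when $Y_t$ first exceeds $2\gamma$, is a supermartingale.

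Except with probability $e^{-\Omega(\gamma d)}$, we have $Y_0\le\frac32\gamma$. In that case $Y_t$ exceeds $2\gamma$ by time $T$ with probability at most $(2T+1)e^{-\lambda\gamma/2}$. If it does not, (2) gives $\|u-w_T\|\le\sin\pi\epsilon$, which proves item 1.

Item 2 follows from $T\le1+(2\ell+4\gamma)/\kappa^2$ and $\ell\ge\frac12\ln2$.

The waiting times are independent geometric variables. Put $W=1/(\gamma\zeta\kappa^2\epsilon)$. Summing geometric series shows that their total has mean $O(W)$ and variance $O(\kappa^2W^2)$. Chebyshev's inequality gives item 3. Each example takes $O(d)$ operations, which gives item 4. ∎

## Appendix B: Proof of Theorem 4

In this appendix, implied constants may depend on the fixed parameters. Both learners repeatedly solve the following local problem.

An unknown $v$ lies in the unit ball of $\mathbb R^m$. In a *$\rho$-accurate cut*, the learner receives a fresh $g\sim N(0,I_m)$ and chooses a threshold $h$, subject to $\mathbb E[h^2\mid\text{past}]\le4$. It then receives $\operatorname{sign}(g\cdot v-h+e)$, flipped with conditional probability at most $\eta$. The perturbation $e$ is arbitrary, subject to $\mathbb E[|e|\mid\text{past}]\le\rho$. Here the past excludes the current $g$.

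**Lemma 3.** *For each $\gamma>0$ there are $\rho,\lambda\in(0,\frac18)$ such that, for large $m$, a procedure with $O(m^2)$ bits of memory finds a point within $\lambda$ of $v$ with probability $1-m^{-5}$. It uses at most $(1+\gamma)m\ln\frac1{4\lambda}/C(\eta)$ cuts of accuracy $\rho$, and its output takes $O(m)$ bits.*

*Proof.* Fix a small $\alpha>0$, put $\eta'=\eta+4\alpha$, and let $\rho\le\alpha^{10}$. Let $\tilde g$ be $g$ rounded to $\rho\mathbb Z^m$. The rounding errors are independent and symmetric, so $\mathbb E((\tilde g-g)\cdot a)^2\le\rho^2\|a\|^2$ for every $a$.

*Shortening a list.* Suppose a finite subset $\mathcal V$ of the unit ball contains a point $v^*$ within $\delta$ of $v$, where $\rho\le\delta\le\alpha^2$. Put $\Delta=\delta/\alpha^2$. Give all points of $\mathcal V$ equal weight, and repeat the following two steps.

1. While some ball $B(c,\Delta/\alpha^2)$ with $c\in\mathcal V$ carries at least an $\alpha^2$ fraction of the weight, add $c$ to the output list and delete the points in that ball.
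2. Make a cut in which $h$ is a weighted median of the values $\tilde g\cdot c$, plus a uniform variable on $[-\Delta,\Delta]$. Multiply the weight of $c$ by $2(1-\eta')$ if $\operatorname{sign}(\tilde g\cdot c-h)$ agrees with the answer, and by $2\eta'$ otherwise.

The uniform variable ensures $\mathbb P(|\tilde g\cdot v^*-h|\le\alpha\Delta)\le\alpha$. Markov's inequality gives $\mathbb P(|\tilde g\cdot v^*-g\cdot v-e|\ge\alpha\Delta)\le3\alpha$. So $v^*$ disagrees with the answer with probability at most $\eta'$, and its log-weight gains at least $C(\eta')$ in expectation.

Let $f$ be the fraction of weight whose value $\tilde g\cdot c$ is within $\Delta$ of the median. The total weight grows by a factor of at most $1+2f$. After step 1, two points drawn independently by weight are within $\Delta/\alpha^2$ of each other with probability at most $\alpha^2$. Therefore
$$\mathbb Ef^2\le\alpha^2+\max_{\|a\|=1}\mathbb P(|\tilde g\cdot a|\le2\alpha^2)\le\alpha^2+3\alpha^2+\rho^2/\alpha^4\le5\alpha^2.$$

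Until $v^*$ is deleted, consider the logarithm of its share of the weight. It starts at $-\ln|\mathcal V|$ and never exceeds $0$. Each deletion increases it by at least $\alpha^2$. Each cut changes it by a bounded amount of conditional mean at least $C(\eta')-5\alpha$. By the maximal form of Azuma's inequality, there is a constant $A'$ such that, with probability $1-m^{-6}$,
$$(C(\eta')-6\alpha)\cdot\#\text{cuts}+\alpha^2\cdot\#\text{deletions}\le\ln|\mathcal V|+A'\ln m$$
for as long as $v^*$ survives. Stop when this inequality first fails or no points remain. The output list then has size $O(\ln|\mathcal V|+\ln m)$ and contains a point within $2\delta/\alpha^4$ of $v$.

*Selecting one point.* Apply this procedure to a $\rho$-net of size at most $(3/\rho)^m$, and then to the resulting list. This leaves $O(\ln m)$ points, one of which, $c^*$, is within $\delta'=4\rho/\alpha^8$ of $v$.

Compare every pair $c,c'$ at distance at least $\delta'/\alpha$ by a majority vote over $O(\ln m)$ cuts with $h=g\cdot(c+c')/2$. For $c=c^*$,
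$$g\cdot v-h+e=\tfrac12\,g\cdot(c^*-c')+\big(g\cdot(v-c^*)+e\big).$$
Comparing each term with $\delta'/\sqrt\alpha$ shows that a vote goes against $c^*$ with probability at most $\eta+4\sqrt\alpha<\frac12$. So $c^*$ wins all its comparisons with probability $1-m^{-6}$. Any undefeated point is then within $\lambda=8\rho/\alpha^9$ of $v$.

The number of cuts is at most $m\ln(3/\rho)/(C(\eta')-6\alpha)+O(\ln^3m)$. Taking $\alpha$ small and then $\rho$ small gives the claimed bound.

*Memory.* The weights can be recomputed from the record of the $O(m)$ cuts. Each $\tilde g$ takes $O(m)$ bits unless $\|g\|>2\sqrt m$, which has probability $e^{-\Omega(m)}$. Each threshold is recorded in $O(m)$ bits by naming the net point with the least value $\tilde g\cdot c\ge h$, if there is one. The lists take $O(m^2)$ bits. ∎

*Proof of items 1 and 2.* Run Algorithm 1 with error $\frac14$, using $O(d)$ labels. We then proceed in stages. Each stage starts with a unit vector $w$ at an acute angle to $u$, and a bound $\tan\theta(w,u)\le s\le1$. Thus $u$ is a positive multiple of $w+sv$, where $v\perp w$ and $\|v\|\le1$.

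The stage finds $\hat v$ within $2\lambda$ of $v$. Rounding the direction of $w+s\hat v$ to a $\lambda\epsilon$-net lets the next stage start with $4\lambda s$ in place of $s$. We stop when $s\le\epsilon$. Each stage will use at most $(1+\gamma)d\ln\frac1{4\lambda}/C(\eta)$ labels, which gives the label bound.

It remains to implement the cuts. Multiply each example by an independent $\chi_d$ variable, so that it is standard Gaussian, and write it as $x_0w+x'$ with $x'\perp w$. Its clean label is $\operatorname{sign}(x'\cdot v+x_0/s)$. Let $\bar h$ be $h$ clipped to $[-3/\rho,3/\rho]$, so that $\mathbb E|h-\bar h|\le\rho/3$.

*Large memory.* Take $m=d-1$. For each arriving example, put $g=x'$ and compute $h$. Accept only if $|x_0/s+\bar h|\le\rho/3$, and thin the acceptances so that their probability given $(g,h)$ is a fixed number of order $s$. The accepted pair $(g,h)$ then has the intended law, and the cut is $\rho$-accurate. A stage reads $O(d/s)$ examples except with exponentially small probability, for a total of $O(d/\epsilon)$.

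*Long stream.* Use the random string to split $w^\perp$ into uniformly random orthogonal subspaces of dimensions between $\sqrt d$ and $3\sqrt d$. On a subspace of dimension $m$, the projection of $v$ is $av'$, where $a=2\sqrt{m/d}$, and $\|v'\|\le1$ except with probability $e^{-\Omega(m)}$. Apply Lemma 3 to each $v'$ in turn. This takes $O(d)$ bits, and the combined error is at most $2\lambda$.

For a cut, read $g$ in the subspace from the random string and compute $h$. Decompose each example as $x'=bg+x''$ with $x''\perp g$. Accept if $\theta(x',g)\le\rho/6$ and $|x_0/(sab)+\bar h|\le\rho/3$. The clean label is the sign of
$$g\cdot v'+\frac{x''\cdot v}{ab}+\frac{x_0}{sab}.$$
The direction of $x''$ remains uniform, and $\|x''\|/b\le\rho\|g\|/3$. So the middle term has mean absolute value at most $\rho\sqrt m/(3a\sqrt{d-2})\le\rho/3$, and the cut is $\rho$-accurate. Except with probability $e^{-\Omega(m)}$ we have $\|g\|=\Theta(\sqrt m)$, and then the acceptance probability is at least $se^{-O(d)}=e^{-O(d)}$.

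In both cases there are $O(d)$ stages, so a union bound gives failure probability $o(1)$. ∎

*Proof of item 3.* Pad the learner to exactly $T=\lfloor(1-\gamma)d\ell/C(\eta)\rfloor$ queries. If the labels were fair coins, it would succeed with probability at most $e^{-(d-1)\ell}$, by (1). Under the true law, the log-likelihood ratio against fair coins is a sum of $T$ i.i.d. bounded variables of mean $C(\eta)$. So the success probability is at most $e^{(1+\gamma)TC(\eta)-(d-1)\ell}+o(1)=o(1)$. ∎

## Appendix C: Basic Lemmas for the Lower Bound

We use three standard facts.

- **Donsker–Varadhan.** $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^f$.
- **Superadditivity.** $\mathrm{KL}(P\|\bigotimes_iQ_i)\ge\sum_i\mathrm{KL}(P_i\|Q_i)$, where the $P_i$ are the marginals of $P$.
- **Talagrand's inequality [22].** Any $x\sim P$ can be coupled with $g\sim N(0,I_d)$ so that $\mathbb E\|x-g\|^2\le2\,\mathrm{KL}(P\|N(0,I_d))$.

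Put $K=\ln(N+1)$. By the assumption of Theorem 1, we can choose $\beta\to0$ with
$$\beta\ge d^{-1/8},\qquad S+K\le\beta^6d^2,\qquad K\le\beta^4d.$$
Set
$$k=\beta d,\qquad n=\lceil\beta^2d\rceil,\qquad r=\lceil\beta^3d\rceil.$$
From now on $d$ is large. All estimates are uniform over spread distributions and learners.

The first lemma is a geometric version of the density-restoring partition of [11].

**Lemma 4 (Restoring spread).** *Let $\mu$ have bounded density with respect to $\sigma$ and be supported in a ball of radius $R$. Up to a null set, there is a countable partition into sets $A_j$, with numbers $R_j>0$ and $m_j\in(0,1]$, such that:*

1. *$\mu(\cdot\mid A_j)$ is $k$-spread in a ball of radius $R_j$;*
2. *$\mu(A_j)\ge m_j(R_j/R)^k$;*
3. *$\sum_j\mu(A_j)\ln(1/m_j)\le1$.*

*Proof.* Let $E_j$ be the set that remains after removing $A_1,\dots,A_{j-1}$, and let $m_j=\mu(E_j)$. If $m_j>0$, choose a ball $B_j$, of radius $R_j$, that maximizes $\mu(B\cap E_j)/\operatorname{radius}(B)^k$. Put $A_j=B_j\cap E_j$. A maximizer exists because the ratio is upper semicontinuous and, by (1) and $k<d-1$, tends to zero uniformly as the radius tends to $0$ or $\infty$.

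Maximality gives item 1, and comparison with the original ball gives item 2.

Suppose $m_j$ does not tend to zero. Since $\mu(A_j)\to0$, item 2 forces $R_j\to0$. But then item 2 contradicts $\mu(A_j)=O(R_j^{d-1})$. So the sets exhaust $\mu$.

Finally, $\sum_j(m_j-m_{j+1})\ln(1/m_j)\le\int_0^1\ln(1/x)\,dx=1$. ∎

In the next two lemmas, $v$ is $k$-spread in $B(0,1)$.

**Lemma 5 (Stability).** *Let $W$ be any random variable.*

1. *For every point $c(W)$, we have $\mathbb E\ln_+\frac1{\|v-c(W)\|}\le2(I(v;W)+1)/k$. Consequently, $\mathbb E\|\mathbb E[v\mid W]\|^2\le4(I(v;W)+1)/k$.*
2. *If $I(v;W)\le2n$, then every linear subspace $E(W)$ of dimension at most $r$ satisfies $\mathbb E\ln\frac1{\operatorname{dist}(v,E(W))}=o(1)$.*

*Proof.* Suppose that $\mathbb P(F(v,\omega)\ge s)\le e^{-s}$ for every fixed $\omega$ and $s\ge0$. Then $\mathbb Ee^{F_+/2}\le2$ under the product law of $v$ and $W$. Donsker–Varadhan gives $\mathbb EF(v,W)_+\le2I(v;W)+2$.

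For item 1, take $F=k\ln(1/\|v-c\|)$. For the consequence, take $c=\mathbb E[v\mid W]$ and use $1-x^2\le2\ln_+(1/x)$ in
$$\mathbb E\|c\|^2=\mathbb E\|v\|^2-\mathbb E\|v-c\|^2\le\mathbb E\big[1-\|v-c\|^2\big].$$

For item 2, let $\rho\le1$ and cover the unit ball of a fixed $E$ by $(3/(\beta\rho))^r$ balls of radius $\beta\rho$. Enlarged to radius $\rho\sqrt{1+\beta^2}$, they cover all points of $B(0,1)$ within $\rho$ of $E$. Thus
$$\mathbb P(\operatorname{dist}(v,E)\le\rho)\le e^{a}\rho^{k-r},\qquad a=r\ln(3/\beta)+k\beta^2/2=o(k).$$
Take $F=(k-r)\ln(1/\operatorname{dist}(v,E))-a$. ∎

The last lemma is a conditional central limit theorem of the type studied in [19].

**Lemma 6 (Projections).** *Let $G$ be an $n\times d$ standard Gaussian matrix and let $\omega'\sim N(0,I_n)$, with $G,\omega',v$ independent. Put $\hat v=v/\|v\|$ and $\Xi=\sqrt{1-\beta^2}\,G\hat v+\beta\omega'$. Then $\Xi\sim N(0,I_n)$ and $I(\Xi;G)=o(n)$.*

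*Proof.* The first claim follows by conditioning on $v$. Let $f_G$ be the density of $\Xi$ given $G$, relative to $N(0,I_n)$. By Mehler's formula,
$$f_G(\xi)=\mathbb E_v\prod_{t\le n}\sum_{i\ge0}(1-\beta^2)^{i/2}h_i(g_t\cdot\hat v)\,h_i(\xi_t),$$
where the $h_i$ are the orthonormal Hermite polynomials and the $g_t$ are the rows of $G$. Let $v'$ be an independent copy of $v$. Jensen's inequality and orthogonality give
$$e^{I(\Xi;G)}\le\mathbb E\|f_G\|_2^2=\mathbb E\big(1-(1-\beta^2)\,\hat v\cdot\hat v'\big)^{-n}.$$
Put $a=\beta^{1/4}$. If $\hat v\cdot\hat v'\ge a$, then $\|v-a\hat v'\|^2\le\|v\|^2-2a^2\|v\|+a^2\le1-a^2$. Since $v$ is spread, this has probability at most $e^{-ka^2/2}$. So the expectation is at most $(1-a)^{-n}+\beta^{-2n}e^{-k\sqrt\beta/2}=e^{o(n)}$. ∎

## Appendix D: Proof of the Lower Bound

By averaging, we may fix the learner's random string. Let $M_t$ be its state and position after the $t$-th query, so that $H(M_t)\le S+K$. If the stream ends before another query, we insert a dummy query on a fresh example, ignore the label, and let $M_t$ be the final state.

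Given the past and $u$, the law of the next queried example $x_t$ depends only on $M_{t-1}$. By a union bound over stream positions, this law is at most $(N+1)\sigma$. Multiply $x_t$ by an independent $\chi_d$ variable. Each round then has the following form.

1. Draw $x_t$ from a law determined by $M_{t-1}$, whose density relative to $N(0,I_d)$ is at most $e^K$.
2. Let $y_t$ be $\operatorname{sign}(u\cdot x_t)$, flipped with probability $\eta$.
3. Draw $M_t$ from a law determined by $(M_{t-1},x_t,y_t)$.

The skipped examples enter only as randomness in step 3, because they are independent of $(u,y_t)$ given $(M_{t-1},x_t)$.

### D.1 Proof of Lemma 1

Let $u$ be $k$-spread in $B(w,R)$. Put $v=(u-w)/R$, $\bar w=w/R$ and $z_t=x_t\cdot(\bar w+v)$. Then $v$ is $k$-spread in $B(0,1)$, and the clean label is $\operatorname{sign}z_t$.

**Step 1: Selecting an example only selects a threshold.** In each round, use Talagrand's inequality to draw $x_t$ together with a standard Gaussian $g_t$. The coupling depends only on $M_{t-1}$, and $b_t=x_t-g_t$ satisfies $\mathbb E\|b_t\|^2\le2K$. Given $v$ and the past, $g_t$ is standard Gaussian. So the matrix $G$ with rows $g_t$ is standard Gaussian and independent of $v$.

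Before each label, we reveal the extra observation
$$o_t=b_t\cdot v+\beta\omega_t,$$
where $\omega_t\sim N(0,1)$ is fresh. The learner does not use it. Let
$$D_t=(x_s,g_s,o_s,y_s,M_s)_{s\le t},\qquad D=D_n,\qquad\mathcal G_t=(D_{t-1},x_t,g_t).$$
By the chain rule, $I(v;D)=I_o+I_y$, where
$$I_o=\sum_tI(v;o_t\mid\mathcal G_t),\qquad I_y=\sum_tI(v;y_t\mid\mathcal G_t,o_t)\le n.$$

We claim that $I_o=o(n)$. Put $\Sigma_t=\operatorname{Var}(b_t\cdot v\mid\mathcal G_t)/\beta^2$ and $\Delta_t=\mathbb E[v\mid\mathcal G_t,o_t]-\mathbb E[v\mid\mathcal G_t]$. Given $\mathcal G_t$, the information in $o_t$ is at most
$$\tfrac12\ln(1+\Sigma_t)\le\frac{\Sigma_t}{2\sqrt{1+\Sigma_t}}.$$
The conditional mean of $b_t\cdot v$ explains at least as much variance as its best linear predictor from $o_t$. Therefore
$$\frac{\beta^2\Sigma_t^2}{1+\Sigma_t}\le\mathbb E[(b_t\cdot\Delta_t)^2\mid\mathcal G_t]\le\|b_t\|^2\,\mathbb E[\|\Delta_t\|^2\mid\mathcal G_t].$$
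The $\Delta_t$ are among the orthogonal increments of the posterior mean, so $\sum_t\mathbb E\|\Delta_t\|^2\le\mathbb E\|\mathbb E[v\mid D]\|^2$. Cauchy–Schwarz and Lemma 5(1) now give
$$I_o^2\le\frac{2nK}{4\beta^2}\cdot\frac{4(I_o+n+1)}k\le2\beta n\,(I_o+n+1).$$
Since $I_o\le nK/\beta^2$ is finite, the claim follows. In particular, $I(v;D)\le2n$.

Let $\bar o_t$ be $o_t$ rounded to $\beta\mathbb Z$, and define the threshold $p_t=x_t\cdot\bar w+\bar o_t$. Let $\Xi=(\xi_t)$ be as in Lemma 6. We have
$$z_t-p_t=g_t\cdot v+(b_t\cdot v-\bar o_t),$$
and the last term is at most $\beta(|\omega_t|+1)$ in absolute value. Also $\mathbb E(1-\|v\|)\le2/k$, by Lemma 5(1). Hence, uniformly in $t$,
$$\mathbb E(z_t-p_t-\xi_t)^2=o(1).\tag{3}$$

**Step 2: A one-dimensional calculation.** Fix a small $\tau>0$, which will tend to zero after $d\to\infty$. Define
$$\psi(z)=\eta+\tau+\zeta\min\{1,(1+z/\tau)_+\},\qquad q_y(p)=\int\psi(y(p+\xi))\,\phi(\xi)\,d\xi.$$
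Then $\mathbb P(y_t=y\mid z_t)\le\psi(yz_t)$, and $\ln\psi$ is $\tau^{-2}$-Lipschitz. Moreover $1\le q_++q_-\le1+3\tau$. Put $\bar q_y=q_y/(q_++q_-)$.

Let $Q_{p,y}$ be the law with density $\psi(y(p+\xi))\phi(\xi)/q_y(p)$, and let $m_y(p)$ be its mean. This density is at most $2\phi/\tau$, so its subgaussian norm is $O(\sqrt{\ln(1/\tau)})$. Thus $m_y(p)^2=O(\ln\frac1\tau)$. By Donsker–Varadhan, every law $P$ satisfies
$$(\mathbb E_P\xi-m_y(p))^2\le O(\ln\tfrac1\tau)\,\mathrm{KL}(P\|Q_{p,y}).\tag{4}$$

Put $q_y^0=\eta+\zeta\Phi(yp)$. Direct integration gives $q_y\ge q_y^0+\tau$ and $|q_ym_y|\le\zeta\phi(p)+\tau$. Using $(a+\tau)^2/(q+\tau)\le a^2/q+\tau$, we obtain
$$\sum_y\bar q_ym_y^2\le\frac{\zeta^2\phi(p)^2}{q^0_+q^0_-}+2\tau\le\frac{\zeta^2\phi(p)^2}{\Phi(p)\Phi(-p)}+2\tau\le\frac{2\zeta^2}\pi+2\tau.\tag{5}$$
The last inequality is equivalent to $(2\Phi(p)-1)^2\le1-e^{-p^2}$. This holds because a centered square has smaller Gaussian measure than its circumscribed disc.

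**Step 3: The rest of the data does not help to predict $z_t$.** Define
$$\mathcal L=\sum_t\mathbb E\ln\frac{\psi(y_tz_t)}{q_{y_t}(p_t)},\qquad\mathcal E_1=\sum_t\mathbb E\,\mathrm{KL}\big(P_{y_t\mid\mathcal G_t,o_t}\,\big\|\,\bar q(p_t)\big).$$
The threshold $p_t$ is known before $y_t$, so
$$I_y+\mathcal E_1=\sum_t\mathbb E\ln\frac{\mathbb P(y_t\mid z_t)}{\bar q_{y_t}(p_t)}\le\mathcal L+3\tau n.$$
By Step 1,
$$I(v;D)+\mathcal E_1\le\mathcal L+3\tau n+o(n).\tag{6}$$

Now let $W$ be any random variable that includes $D$ and satisfies $I(v;W\mid D)\le\sqrt\beta\,n$. Take the noise $\omega'$ in $\Xi$ independent of $(v,W)$. Data processing and Lemma 6 give
$$I(\Xi;W)\le I(\Xi;G)+I(v;W\mid G)\le I(v;D)+o(n).$$
Put $\mathcal E_2=\sum_t\mathbb E\,\mathrm{KL}(P_{\xi_t\mid W}\|Q_{p_t,y_t})$. By superadditivity, and then by (3) and the Lipschitz bound on $\ln\psi$,
$$\mathcal E_2\le I(\Xi;W)-\sum_t\mathbb E\ln\frac{\psi(y_t(p_t+\xi_t))}{q_{y_t}(p_t)}\le I(v;D)-\mathcal L+o(n).$$
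Together with (6), this gives $\mathcal E_1+\mathcal E_2\le3\tau n+o(n)$.

The bound on $\mathcal E_1$, Pinsker's inequality and (5) imply
$$\frac1n\sum_t\mathbb E\,m_{y_t}(p_t)^2\le\frac{2\zeta^2}\pi+O(\sqrt\tau\ln\tfrac1\tau)+o(1).$$
By (3), (4) and the bound on $\mathcal E_2$, the average squared $L^2$ distance between $\mathbb E[z_t-p_t\mid W]$ and $m_{y_t}(p_t)$ is $O(\tau\ln\frac1\tau)+o(1)$. The triangle inequality yields
$$\frac1n\sum_t\mathbb E\big(\mathbb E[z_t-p_t\mid W]\big)^2\le\frac{2\zeta^2}\pi+O(\sqrt\tau\ln\tfrac1\tau)+o(1).\tag{7}$$

**Step 4: Using the memory bound.** Given $D$, draw $V=(v_1,\dots,v_r)$ i.i.d. from the posterior of $v$. Each pair $(v_j,D)$ has the law of $(v,D)$. Let $\mu$ be the law of $v$, and put $\Gamma=\mathrm{KL}(P_V\|\mu^{\otimes r})$. Superadditivity and conditional independence give, respectively,
$$rI(v;M_n)\le I(V;M_n)+\Gamma,\qquad rI(v;D)=I(V;D)+\Gamma.$$
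Hence $rI(v;M_n)\le S+K+rI(v;D)-I(V;D)$.

Let $X$ be the matrix with rows $x_t$, let $\mathcal N$ be the standard Gaussian law on such matrices, and let $U=(y_t,\bar o_t)_{t\le n}$. The density of $X$ relative to $\mathcal N$ is at most $e^{nK}$. Each integer $\bar o_t/\beta$ has second moment $O(d)$, so $H(U)=O(n\ln d)$. Consequently,
$$\mathcal K:=\mathbb E\,\mathrm{KL}(P_{X\mid V,U}\|\mathcal N)=\mathrm{KL}(P_X\|\mathcal N)+I(X;V,U)\le I(V;D)+nK+O(n\ln d).$$
Each of $S+K$, $nK$ and $n\ln d$ is $o(nr)$. It follows that
$$I(v;M_n)\le I(v;D)-\mathcal K/r+o(n).\tag{8}$$

**Step 5: A lower bound on $\mathcal K$.** Let $\Pi_j$ be the orthogonal projection onto $\operatorname{span}(\bar w,v_1,\dots,v_{j-1})$. Write $v_j=\Pi_jv_j+\rho_je_j$, where $\|e_j\|=1$ and $0\le\rho_j\le1$. Since $I(v_j;v_1,\dots,v_{j-1})\le I(v;D)\le2n$, Lemma 5(2) gives $\mathbb E\ln(1/\rho_j)=o(1)$. In particular, $\rho_j>0$ almost surely. Define
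$$z_{tj}=x_t\cdot(\bar w+v_j),\qquad a_{tj}=x_t\cdot\Pi_jv_j-\bar o_t,\qquad\chi_{tj}=x_t\cdot e_j,$$
so that $z_{tj}-p_t=a_{tj}+\rho_j\chi_{tj}$. Put
$$f_{tj}=\frac{\psi(y_tz_{tj})}{q_{y_t}(p_t)}\cdot\frac{\rho_j\,\phi(z_{tj}-p_t)}{\phi(\chi_{tj})}.$$

Fix $(V,U)$ and regard these quantities as functions of $X$. Under $\mathcal N$, the $\chi_{tj}$ are independent standard Gaussians, independent of the values $x_t\cdot\bar w$. Both $p_t$ and $a_{tj}$ depend only on $x_t\cdot\bar w$ and $\chi_{t1},\dots,\chi_{t,j-1}$. So $f_{tj}$ integrates to $1$ over $\chi_{tj}$, by the definition of $q_y$. Integrating in the order $j=r,\dots,1$ gives $\mathbb E_{\mathcal N}\prod_{t,j}f_{tj}=1$.

Donsker–Varadhan now gives $\mathcal K\ge\sum_{t,j}\mathbb E\ln f_{tj}$. Since $\chi_{tj}^2\ge(z_{tj}-p_t-a_{tj})^2$,
$$\frac{\mathcal K}r\ge\mathcal L-o(n)-\frac1r\sum_{j,t}\mathbb E\Big[a_{tj}(z_{tj}-p_t)-\tfrac12a_{tj}^2\Big].\tag{9}$$

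To bound the last sum, fix $j$ and let
$$\tilde v_j=\Pi_j\big(v_j+\beta d^{-1/2}\omega''\big),\qquad W=(D,v_1,\dots,v_{j-1},\tilde v_j),$$
where $\omega''\sim N(0,I_d)$ is fresh. The earlier copies are independent of $v_j$ given $D$. The capacity of a Gaussian channel in at most $r$ dimensions therefore gives
$$I(v_j;W\mid D)\le\frac r2\ln\Big(1+\frac d{\beta^2r}\Big)\le\sqrt\beta\,n.$$
So (7) applies with $v_j$ in place of $v$.

The variable $\tilde a=x_t\cdot\tilde v_j-\bar o_t$ is a function of $W$. Given $(D,V)$, the difference $\tilde a-a_{tj}$ has mean zero. Its second moment is at most $\beta^2\mathbb E\|x_t\|^2/d=o(1)$. Hence
$$\mathbb E\Big[a_{tj}(z_{tj}-p_t)-\tfrac12a_{tj}^2\Big]=\mathbb E\Big[\tilde a(z_{tj}-p_t)-\tfrac12\tilde a^2\Big]+o(1)\le\tfrac12\,\mathbb E\big(\mathbb E[z_{tj}-p_t\mid W]\big)^2+o(1).$$
Combining this with (6)–(9) gives
$$I(v;M_n)\le\Big(\frac{\zeta^2}\pi+O(\sqrt\tau\ln\tfrac1\tau)+o(1)\Big)n.$$
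Since $\tau$ was arbitrary, Lemma 1 follows. ∎

### D.2 Proof of Theorem 1

Let $T=\lfloor(1-\gamma)\pi d\ell/\zeta^2\rfloor$, and run $L=\lceil(T+1)/n\rceil$ blocks of $n$ rounds. Then $L\to\infty$, $Ln=(1+o(1))T$, and $M_{Ln}$ is the final state.

We construct discrete histories $\mathcal F_0\subseteq\dots\subseteq\mathcal F_L$, where $\mathcal F_i$ includes $M_{in}$, such that the posterior $\mu_i$ of $u$ given $\mathcal F_i$ is $k$-spread in a ball of some radius $R_i$. Put $\Psi_i=\ln\|d\mu_i/d\sigma\|_\infty$. By (1), we can start with $\mu_0=\sigma$, $R_0=1$ and $\Psi_0=0$.

At the end of block $i$, reveal three things in turn:

1. the state $M_{in}$;
2. the integer $J_i=\max\{0,\lceil\iota_i\rceil\}$, where $\iota_i=\ln\dfrac{\mathbb P(M_{in}\mid u,\mathcal F_{i-1})}{\mathbb P(M_{in}\mid\mathcal F_{i-1})}$;
3. the part containing $u$ when Lemma 4 is applied to the resulting posterior.

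All three are functions of $u$ and the states so far. They therefore do not change how later rounds evolve given $u$ and the current state, and Lemma 1 applies conditionally on $\mathcal F_{i-1}$.

Since $\mathbb E[e^{-\iota_i}\mid\mathcal F_{i-1}]\le1$, the negative part of $\iota_i$ has conditional mean at most $1$. Thus
$$\mathbb E[J_i\mid\mathcal F_{i-1}]\le\mathbb E[\iota_i\mid\mathcal F_{i-1}]+2\le(\zeta^2/\pi+o(1))\,n.$$
The probability of any state given $u$ is at most $2^n$ times its probability when the labels of the block are fair coins. So $\mathbb E[e^{\iota_i}\mid\mathcal F_{i-1}]\le2^n$, and hence $\mathbb E[J_i^2\mid\mathcal F_{i-1}]=O(n^2)$. As $J_i$ is $\mathcal F_i$-measurable, Chebyshev's inequality for martingales shows that, with probability $1-o(1)$,
$$\sum_iJ_i\le(\zeta^2/\pi+o(1))\,T.\tag{10}$$

By Bayes' rule and Lemma 4(2),
$$\Psi_i\le\Psi_{i-1}+J_i+k\ln\frac{R_{i-1}}{R_i}+Z_i.$$
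Here $Z_i\ge0$ is the sum of $-\ln\mathbb P(J_i\mid\mathcal F_{i-1},M_{in})$ and the term $\ln(1/m_j)$ of the revealed part. A nonnegative integer of mean $O(n)$ has entropy $O(\ln n)$, so Lemma 4(3) gives $\mathbb EZ_i=O(\ln n)$. By Markov's inequality, $\sum_iZ_i=o(T)$ with probability $1-o(1)$.

The posterior $\mu_L$ is supported in a ball of radius $R_L$, so (1) gives $(d-1)\ln(1/R_L)\le\Psi_L$. Summing over the blocks,
$$\Big(1-\frac k{d-1}\Big)\Psi_L\le\sum_i(J_i+Z_i).$$
By (10), we conclude that $\Psi_L\le(1-\gamma+o(1))\,d\ell$ with probability $1-o(1)$.

The output is determined by $\mathcal F_L$. On this event, (1) bounds its conditional probability of success by $e^{\Psi_L-(d-1)\ell}=o(1)$. ∎
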